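# Near-Optimal Environment-Aware Out-of-Distribution Detection for Vision–Language Models at Matched True-Positive Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A vision–language model that has passed through several environments can use them to detect out-of-distribution (OOD) inputs. Sekeh and Wisell (2026) proposed a cross-environment maximum-concept-matching (MCM) score and bounded its false-positive rate by that of MCM at an adjusted threshold. That bound leaves the true-positive rate uncontrolled. We construct a cross-environment detector whose false-positive rate is at most that of MCM at the *same* threshold, for *every* OOD distribution. For sub-Gaussian classes it loses at most a prescribed amount of true-positive rate, and it accepts past classes with probability exponentially small in their squared separation from the current ones. For strongly log-concave current classes it is also nearly optimal. At matched true-positive rate, its worst-case false-positive rate on every past class is within a factor $6C^2$ of that of any detector with the same guarantee relative to MCM, where $C$ is the number of current classes. A variant without that guarantee is within a factor $6C$ of every detector. Neither factor depends on the number of past environments, the dimension, or the error level. The proof rests on an exact Neyman–Pearson theorem in which one exponential function per past class suffices. The detector is learned in polynomial time from current images and the stored means of past classes.

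## 1 Introduction

A vision–language model (VLM) such as CLIP (Radford et al., 2021) can reject an unfamiliar image by comparing it with the names of the classes it is meant to recognize. Maximum concept matching (MCM) is the standard rule of this kind (Ming et al., 2022). In continual deployment the class list changes over time. Images of earlier classes then become OOD inputs about which the model already knows something.

Sekeh and Wisell (2026) use this knowledge by adding to MCM a secondary term for one previous environment. Under two assumptions on the OOD inputs, their main theorem states that

$$\mathrm{FPR}_{t\to t'}(\tau,\lambda)\le \mathrm{FPR}_{t'}(\tau,\lambda_{t'}). \tag{1}$$

The left side is the false-positive rate (FPR) of their score. The right side is the FPR of MCM at an adjusted threshold. They name sub-Gaussian bounds and the use of several previous environments as open directions.

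Inequality (1) says nothing about the true-positive rate (TPR), and it does not quantify a gain. This leaves two questions. How far can previous environments lower the FPR when the TPR is held fixed? Which detector achieves that reduction?

We answer both using the mean similarities of each past class, which are class-level versions of the contribution scores of Sekeh and Wisell. Each past class is paired with an *anchor*, a point in the span of the text prototypes. An image is retained if, for every past class, it is sufficiently closer to the anchor than to the mean of that class. The anchors are optimized jointly. The optimality conditions then produce OOD distributions that limit every competing detector.

Our contributions are as follows.

- **A stronger comparison with MCM.** We obtain the analogue of (1) with $\lambda_{t'}=\lambda$, with no assumption on the OOD distribution, and with any number of previous environments. Under sub-Gaussian tails we add a TPR guarantee and an exponential FPR bound (Theorem 4.6(a)–(c)). A change of score is necessary (Proposition 4.1).
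- **Optimality at matched TPR.** The detector is optimal up to a factor that depends only on the number of current classes (Theorem 4.6(d)). This is our main result. It follows from the exact solution of a composite testing problem (Theorem 4.8).
- **An efficient algorithm.** The objective is log-concave in the anchors. The number of images needed to optimize it does not depend on how small the FPR is (Theorem 4.10).
- **Strict gains over existing rules.** In a model with text alignment $\rho$, the error exponent is at least $2/(1-\rho)$ times that of MCM (Proposition 4.11). With $N$ past classes, the usual combination of pairwise tests can be worse by a factor $N^{1-o(1)}$ (Proposition 4.12).

## 2 Related Work

**Continual OOD detection.** The closest work is Sekeh and Wisell (2026), whose setting we adopt. ElAraby et al. (2026) calibrate OOD scores across tasks. Udayangani et al. (2026) combine classifier confidence with the geometry of classes and tasks.

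**OOD detection with VLMs.** Ming et al. (2022) compare MCM with the maximum cosine through an FPR inequality between two thresholds, as in (1). Fort et al. (2021) and Jiang et al. (2024) use auxiliary labels as evidence against membership. Distances to class means are used by Lee et al. (2018). De la Jara et al. (2026) let auxiliary scores veto a base detector, without a finite-sample guarantee. We also combine our secondary term with MCM by a veto. Our contribution is the choice of that term and its optimality.

**Theory of composite testing.** Goldenshluger et al. (2015) assemble pairwise affine tests into max–min tests for unions of convex hypotheses, and our detector has this max–min form. In parametric models they prove near-optimality in the number of repeated observations, with a loss that grows with the number of hypotheses. Juditsky and Nemirovski (2016) extend affine tests to nonparametric families, including sub-Gaussian ones, and note that near-optimality is then no longer guaranteed in general.

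The exponentials we use are the standard sub-Gaussian e-variables. Larsson et al. (2025b) describe all e-variables for hypotheses given by constraints, and for unions of such hypotheses, through combinations of the constraint functions. Koning (2024) treats most powerful tests as capped e-variables. Certifying an e-variable by reweighting the alternative into a sub-probability measure is an idea of Larsson et al. (2025a). They show that one exponential is log-optimal for a scalar sub-Gaussian null against a Gaussian alternative. Grünwald et al. (2024) give related covariance conditions for exponential families.

To our knowledge, it has not been shown before that one exponential per hypothesis maximizes *power* for an arbitrary finite union of multivariate sub-Gaussian hypotheses and an arbitrary strongly log-concave alternative.

## 3 Preliminaries

**Environments and features.** The encoders are fixed, and we identify an image with its unit embedding $x\in\mathbb S^{d-1}$. The current environment has $C$ in-distribution (ID) classes, with unit text prototypes $u_c$ and image laws $P_c$. The previous environments together have $N$ classes, with unit prototypes $v_j$ and laws $Q_j$.

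Fix a proper subspace $H\subset\mathbb R^d$ containing all $u_c$, such as the span of the current prototypes and selected past ones. Let $B$ be its closed unit ball, and let $z=z(x)\in B$ be the projection of $x$ onto $H$. Thus $z$ records the cosine of $x$ with every prototype in $H$. Write

$$b_c=\mathbb E_{P_c}[z],\qquad a_j=\mathbb E_{Q_j}[z].$$

For a prototype $u\in H$, the number $u\cdot a_j$ is the cross-modal contribution of $u$ to the images of class $j$.

**Detectors.** A detector is a measurable map $\chi:\mathbb S^{d-1}\to[0,1]$ that gives the probability of declaring an image ID. Put $\mathrm{TPR}_c(\chi)=\int\chi\,dP_c$ and $\mathrm{FPR}_Q(\chi)=\int\chi\,dQ$. Classwise TPR bounds pass to the overall TPR for any class proportions. The MCM score and detector are

$$S_{\rm MCM}(x)=\max_i p_i(x),\qquad p_i(x)=\frac{e^{u_i\cdot x/\tau}}{\sum_c e^{u_c\cdot x/\tau}},\qquad D_\lambda=\mathbf 1\{S_{\rm MCM}\ge\lambda\}.$$

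The score of Sekeh and Wisell is $S_A=\max_i(p_i+Ap_i')$, where $p'$ is the corresponding softmax over one previous environment. Here $|A|$ is the sum of the image–image and text–text contributions, and $A>0$ for aligned environments.

**OOD model.** Fix $\sigma>0$. A law is *sub-Gaussian about* $a$ if

$$\mathbb E\, e^{\theta\cdot(z-a)}\le e^{\sigma^2\|\theta\|^2/2}\qquad\text{for all }\theta\in H.$$

This forces the mean of $z$ to be $a$. Let $\mathcal Q_j$ be the set of laws on $\mathbb S^{d-1}$ that are sub-Gaussian about $a_j$. The *worst-case FPR* on past class $j$ is

$$\overline{\mathrm{FPR}}_j(\chi)=\sup_{Q\in\mathcal Q_j}\mathrm{FPR}_Q(\chi).$$

It is the best guarantee obtainable for $\chi$ from the stored mean and the tail bound.

**Log-concavity.** A finite measure on images is *strongly log-concave* if $z$ has a density on $H$ of the form $g(z)e^{-\|z\|^2/2\sigma^2}$ with $g$ log-concave. We use two classical facts.

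- **(F1)** A strongly log-concave probability law is sub-Gaussian about its mean. Indeed, its covariance is at most $\sigma^2I$ (Brascamp and Lieb, 1976). The same holds for all its exponential tilts, which bounds the Hessian of the log moment generating function.
- **(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

| Symbol | Meaning | Defined in |
|---|---|---|
| $b_c$, $a_j$ | means of current and past classes | Sec. 3 |
| $D_\lambda$, $S_A$ | MCM detector; score of Sekeh and Wisell | Sec. 3 |
| $m_j$, $\beta_j$ | anchor and budget of past class $j$ | Def. 4.2 |
| $e_j$, $h_{\mathbf m,\beta}$ | evidence against class $j$; secondary term | Def. 4.2 |
| $\mu_k$, $K$, $J_k$ | ID pieces; their number; objective | Def. 4.3 |
| $\Phi$ | anchored detector | Def. 4.3 |

## 4 Theory

All proofs are in Appendix A.

### 4.1 A comparison at an adjusted threshold does not rank detectors

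Since $S_A\le S_{\rm MCM}+\max(A,0)$, an inequality of the form (1) holds for every law, including the ID law. The assumptions made for (1) do not exclude a complete reversal at matched TPR.

**Proposition 4.1 (Reversal at matched TPR).** For every $\tau>0$ there are two aligned environments that satisfy the assumptions of Sekeh and Wisell for (1) and have the following properties. MCM attains TPR $1$ and FPR $0$. Every threshold on $S_A$ with positive TPR has FPR $1$.

### 4.2 Environment-aware detection with anchors

**Definition 4.2 (Anchored secondary term).** For $m,z\in H$, the evidence against past class $j$ is

$$e_j(m,z)=\exp\Big(\frac{\|z-a_j\|^2-\|z-m\|^2}{2\sigma^2}\Big).$$

For anchors $\mathbf m=(m_1,\dots,m_N)$ and budgets $\beta\in(0,\infty)^N$, the secondary term is

$$h_{\mathbf m,\beta}(z)=\min\Big\{1,\ \min_{j\le N}\beta_j\,e_j(m_j,z)\Big\}.$$

With $\theta=(m-a_j)/\sigma^2$ we have

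$$\log e_j(m,z)=\theta\cdot(z-a_j)-\sigma^2\|\theta\|^2/2. \tag{2}$$

So $\log e_j$ is affine in $z$. Moreover, $Q\in\mathcal Q_j$ if and only if $\int e_j(m,z)\,dQ\le1$ for all $m\in H$.

The acceptance region of MCM splits into convex cells. For $\lambda>0$, let $G_i$ be the set of $z\in H$ for which $i$ is the smallest maximizer of $u_i\cdot z$ and

$$\sum_c e^{(u_c-u_i)\cdot z/\tau}\le1/\lambda.$$

These sets are convex and disjoint, and $D_\lambda=\sum_i\mathbf 1\{z\in G_i\}$.

**Definition 4.3 (Anchored detector).** For $\lambda>0$, the *pieces* of class $c$ are the restrictions of $P_c$ to the $C$ cells. For $\lambda=0$ we have $D_0\equiv1$, and the only piece of class $c$ is $P_c$, with cell $H$. List all pieces as $\mu_1,\dots,\mu_K$, so that $K=C^2$ if $\lambda>0$ and $K=C$ if $\lambda=0$. Define

$$J_k(\mathbf m,\beta)=\int h_{\mathbf m,\beta}\,d\mu_k,\qquad \mathbf m^k\in\arg\max_{\mathbf m\in B^N}J_k(\mathbf m,\beta),\qquad \Phi=D_\lambda\cdot\max_{k\le K}h_{\mathbf m^k,\beta}.$$

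The maximizers exist by continuity and compactness.

**Assumption 4.4 (Sub-Gaussian classes).** Each $P_c$ is sub-Gaussian about $b_c$. For each $j$, we have $Q_j\in\mathcal Q_j$ and $\|a_j\|\le1-\sigma/8$.

**Assumption 4.5 (Log-concave current classes).** Each $P_c$ is strongly log-concave.

Neither assumption is parametric, and neither requires image means to coincide with text prototypes. Assumption 4.5 holds for Gaussian features with covariance at most $\sigma^2I$, conditioned on a convex body in $B$. It also holds for von Mises–Fisher embeddings with mean direction in $H$ when $\dim H\le d-3$. In that case $z$ has density proportional to $e^{\theta\cdot z}(1-\|z\|^2)^{(d-\dim H-2)/2}$, and one can take $\sigma^{-2}=d-\dim H-2$.

**Theorem 4.6 (Cross-environment detection at matched TPR).** Fix $\tau>0$, $\lambda\ge0$ and $\beta\in(0,\infty)^N$.

**(a) Comparison with MCM.** For every law $Q$,
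$$\mathrm{FPR}_Q(\Phi)\le\mathrm{FPR}_Q(D_\lambda).$$

**(b) Past classes.** For every $j$, $\ \overline{\mathrm{FPR}}_j(\Phi)\le K\beta_j$.

**(c) True positives.** Let Assumption 4.4 hold, let $\varepsilon\in(0,1)$, and put $\Delta_j=\min_c\|b_c-a_j\|$. If

$$\beta_j\ge\exp\Big(-\tfrac12\big(\Delta_j/\sigma-\sqrt{2\log(N/\varepsilon)}\big)_+^2\Big)\qquad\text{for all }j, \tag{3}$$

then $\mathrm{TPR}_c(\Phi)\ge\mathrm{TPR}_c(D_\lambda)-\varepsilon$ for every $c$.

**(d) Optimality.** Let Assumptions 4.4 and 4.5 hold. Let $\chi$ be any detector that satisfies (a) in place of $\Phi$ and has $\overline{\mathrm{FPR}}_j(\chi)\le\beta_j/6$ for all $j$. Then
$$\mathrm{TPR}_c(\Phi)\ge\mathrm{TPR}_c(\chi)\qquad\text{for every }c.$$

**(e) Without log-concavity.** Let only Assumption 4.4 hold, and let $\eta>0$. If $\chi$ satisfies (a) and $\overline{\mathrm{FPR}}_j(\chi)\le\eta\beta_j/(6N)$ for all $j$, then $\mathrm{TPR}_c(\Phi)\ge\mathrm{TPR}_c(\chi)-\eta$ for every $c$.

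**Remark.** Part (a) holds by construction and also covers environments that have never been seen. The substance of the theorem is that (a) comes together with the other parts. Given a competitor $\chi$ satisfying (a), take $\beta_j=6\,\overline{\mathrm{FPR}}_j(\chi)$. Then (b) and (d) give

$$\mathrm{TPR}_c(\Phi)\ge\mathrm{TPR}_c(\chi)\quad\text{and}\quad\overline{\mathrm{FPR}}_j(\Phi)\le6K\,\overline{\mathrm{FPR}}_j(\chi)\qquad\text{for all }c,j.$$

For $\lambda=0$ every detector satisfies (a), including detectors that know the $P_c$ and use the whole embedding. For an OOD mixture $\sum_jw_jQ_j$, part (b) bounds the FPR by $K\sum_jw_j\beta_j$, and the weights need not be known.

Two results lie behind (d). Let $\mathcal R_j$ be the set of finite measures $R$ on $\mathbb S^{d-1}$ with $\int e_j(m,z)\,dR\le1$ for all $m\in H$. Taking $m=a_j$ shows that these measures have mass at most one. The probability measures among them form $\mathcal Q_j$.

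**Lemma 4.7 (Completion to a sub-Gaussian law).** If $\|a_j\|\le1-\sigma/8$, then for every $R\in\mathcal R_j$ there is $Q\in\mathcal Q_j$ with $Q\ge R/6$.

**Theorem 4.8 (One anchor per past class is exactly optimal).** Let $\mu$ be a strongly log-concave finite measure on images. Then

$$\max\Big\{\int\chi\,d\mu:\ \chi\text{ a detector},\ \int\chi\,dR\le\beta_j\ \text{ for all }j\text{ and all }R\in\mathcal R_j\Big\}=\max_{\mathbf m\in B^N}\int h_{\mathbf m,\beta}\,d\mu .$$

Moreover, $\mathbf m\mapsto\int h_{\mathbf m,\beta}\,d\mu$ is log-concave.

The detector $\Phi$ is randomized. At the usual operating points, thresholding it costs only a constant factor.

**Corollary 4.9 (A deterministic score).** Let Assumptions 4.4 and 4.5 hold, let $\lambda=0$, and suppose $J_c(\mathbf m^c,\beta)\ge1/2$ for all $c$. Then $\Phi'=\mathbf 1\{\Phi\ge e^{-2}\}$ satisfies Theorem 4.6(d), and $\overline{\mathrm{FPR}}_j(\Phi')\le e^2C\beta_j$.

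By Lemma 4.7 and Theorem 4.8, the condition on $J_c$ holds whenever some competitor in (d) has TPR at least $1/2$ on each class.

### 4.3 Learning the anchors

The bound in Theorem 4.6(b) holds for arbitrary anchors, so errors in the anchors affect only the TPR. Algorithm 1 treats one piece $\mu_k$, the restriction of $P_c$ to a cell $G$. It uses no past images.

> **Algorithm 1: Learning the anchors of one piece**
>
> **Input:** means $a_j$, scale $\sigma$, budgets $\beta$, target $T$, tolerance $\eta$, integers $L,n$.
>
> Set $\mathbf m^{(1)}=(a_1,\dots,a_N)$. For $r=1,\dots,L$:
>
> 1. Draw $n$ fresh images from $P_c$. Choose $s_r>0$ so that the empirical mean of $\mathbf 1_G\,h_{\mathbf m^{(r)},s_r\beta}$ equals $T-2\eta$. If there is no such value, set $s_r=\infty$ and read $h$ as $1$.
> 2. Draw one more image, with feature $z$, and let $h=h_{\mathbf m^{(r)},s_r\beta}(z)$.
> 3. If $z\notin G$ or $h=1$, set $\mathbf g_r=0$. Otherwise take an index $j$ attaining the minimum in $h$. Let $\mathbf g_r$ have $j$-th block $h\,(z-m_j^{(r)})/\sigma^2$ and all other blocks zero.
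> 4. Let $\mathbf m^{(r+1)}$ be the projection of $\mathbf m^{(r)}+\sigma^2\sqrt{N/L}\,\mathbf g_r$ onto $B^N$.
>
> **Return** the pair $(\hat{\mathbf m},\hat s)=(\mathbf m^{(r)},s_r)$ with the smallest $s_r$.

**Theorem 4.10 (Polynomial-time learning).** Let Assumption 4.5 hold, let $0<6\eta\le T\le1$ and $\delta\in(0,1)$, and take

$$L=\Big\lceil\frac{450N\log(2/\delta)}{\sigma^4\eta^2}\Big\rceil,\qquad n=\Big\lceil\frac{\log(4L/\delta)}{2\eta^2}\Big\rceil.$$

Fix $s^*>0$. With probability at least $1-\delta$, both of the following hold.

1. If $\hat s<\infty$, then $J_k(\hat{\mathbf m},\hat s\beta)\ge T-3\eta$.
2. If $\max_{\mathbf m\in B^N}J_k(\mathbf m,s^*\beta)\ge T$, then $\hat s\le s^*$.

The algorithm uses $\tilde O(N\sigma^{-4}\eta^{-4})$ images, whatever the budgets.

For example, let both assumptions hold, take $\lambda=0$, and run the algorithm on each class. Suppose some detector has TPR at least $T$ on each class and worst-case FPRs at most $s^*\beta_j/6$. With probability at least $1-C\delta$, the maximum of the learned terms then has TPR at least $T-3\eta$ on each class and worst-case FPRs at most $Cs^*\beta_j$.

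For fixed budgets, run the targets $T=6\eta,7\eta,\dots$ and keep the largest that returns $\hat s\le1$, using arbitrary anchors if none does. When all runs succeed, this maximizes $J_k(\cdot,\beta)$ to within $6\eta$.

### 4.4 Hard OOD environments and long sequences

The separation in (3) is controlled by contribution scores. If $v_j\in H$ and $v_j\ne u_c$, the Cauchy–Schwarz inequality gives

$$\|b_c-a_j\|\ge\frac{u_c\cdot(b_c-a_j)+v_j\cdot(a_j-b_c)}{\sqrt{2(1-u_c\cdot v_j)}}.$$

The numerator is the sum of the class-level score gaps in the two directions. The denominator is small when the texts are aligned. An environment with a small score gap, which is *hard* in the terminology of Sekeh and Wisell, can therefore still be well separated.

The following model makes this precise for the actual FPR. Let $u_1,\dots,u_C,w_1,\dots,w_C$ be an orthonormal basis of $H$, with $C\ge2$. Put $v_c=\rho u_c+\sqrt{1-\rho^2}\,w_c$ and fix $\kappa\in(0,1/2)$. Let

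$$z=\kappa u_c+\sigma\xi\ \text{ under }P_c,\qquad z=\kappa v_c+\sigma\xi\ \text{ under }Q_c,$$

where $\xi$ is standard Gaussian on $H$, conditioned on $\sigma\|\xi\|\le1/2$. A coordinate orthogonal to $H$ completes $z$ to a unit embedding. Both assumptions hold for small $\sigma$.

Rates below refer to the uniform mixtures of the $P_c$ and of the $Q_c$. Call a detector *isolated* if it depends only on $(u_c\cdot x)_{c\le C}$. This includes MCM at every temperature, the maximum cosine, and the energy score.

**Proposition 4.11 (Alignment multiplies the error exponent).** Fix $T,\varepsilon\in(0,1)$ and let $\sigma\to0$. Let $\Phi$ use any $\lambda$ and the budgets given by equality in (3).

1. For fixed $\rho\in[0,1)$, every isolated detector $\chi$ with TPR at least $T$ satisfies
$$\mathrm{FPR}(\chi)\ge\exp\Big(-\frac{\kappa^2(1-\rho)^2+o(1)}{2\sigma^2}\Big),\quad\text{whereas}\quad\mathrm{FPR}(\Phi)\le\exp\Big(-\frac{2\kappa^2(1-\rho)-o(1)}{2\sigma^2}\Big).$$
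2. If $1-\rho=\sigma^{3/2}$, every isolated detector has $\mathrm{FPR}\ge\mathrm{TPR}-o(1)$. So does every threshold on $S_A$, for fixed $\tau$ and any $A\ge0$. In contrast, $\mathrm{FPR}(\Phi)\le\exp(-(\kappa^2-o(1))/\sqrt\sigma)$.

With $\lambda=0$ and $\varepsilon=1-T$, the detector $\Phi$ has TPR at least $T$. At matched TPR, its FPR is thus at most that of MCM raised to the power $2/(1-\rho)-o(1)$.

A simpler rule places every anchor at the current class mean $b$ and thresholds

$$\min_j\|z-a_j\|^2-\|z-b\|^2. \tag{4}$$

This intersects the pairwise Gaussian likelihood-ratio tests. Its loss can grow with the number of past classes.

**Proposition 4.12 (Joint optimization is needed).** For each $N\ge2$ there is an instance with $C=1$ and $\lambda=0$ that satisfies both assumptions and has the following properties. The detector $\Phi$ has TPR at least $1/2$. Every threshold on (4) with TPR at least $1/2$ has worst-case FPR at least $N^{1-o(1)}$ times that of $\Phi$ on every past class, as $N\to\infty$.

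## 5 Conclusion

We replaced a comparison with MCM at an adjusted threshold by a comparison at the same threshold that also controls true positives. The resulting detector handles any number of previous environments and can be learned efficiently. At matched TPR it is optimal up to a factor that does not grow as environments accumulate.

The comparison with MCM needs no assumption. The other guarantees use tail and shape conditions that differ from the assumptions of Sekeh and Wisell, and we have not tested these conditions on real embeddings. We treat $\sigma$ and the past means as known under the current encoder. Optimality refers to the worst case over past laws consistent with those quantities. Whether the factor $K$ can be removed by an efficiently learnable detector remains open.

## Appendix A. Proofs

Throughout, $\Psi$ is the standard normal distribution function.

### A.1 Proof of Proposition 4.1

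Take orthonormal vectors $w_0,\dots,w_4$ and $r\in(1/2,1)$. For $i=1,2$ put

$$u_i=\sqrt r\,w_0+\sqrt{1-r}\,w_i,\qquad v_i=\sqrt r\,w_0+\sqrt{1-r}\,w_{2+i}.$$

Current images are uniform on $\{u_1,u_2\}$. Past images are uniform on $\{v_1,v_2\}$ and serve as the OOD data. Any two of the four vectors have cosine $r$, so both intra-modal contributions equal $r$. Choose $r$ so that $2r$ exceeds the alignment threshold, which may be any number below $2$. Then $A=2r$.

Up to order, an OOD image has current cosines $(r,r)$ and past cosines $(1,r)$. The assumptions for (1) impose three conditions on such an image.

- The past softmax normalizer is at least the current one. This holds because $e^{1/\tau}+e^{r/\tau}\ge2e^{r/\tau}$.
- The largest current cosine exceeds their average by less than some $\delta$. Here the difference is zero.
- For some $M\ge0$, the product of $A$ and the largest past cosine is less than $(1+M)r-\kappa$. Here $\kappa$ bounds the current cosine at the best past index. With $\kappa=r$ and $M=3$, this reads $2r<3r$.

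Let $p=1/(1+e^{-(1-r)/\tau})>1/2$. MCM equals $p$ on ID images and $1/2$ on OOD images, so it separates them perfectly. The score $S_A$ equals $p+r$ on ID images and $1/2+2rp$ on OOD images. The second value exceeds the first by $(2r-1)(p-1/2)>0$. ∎

### A.2 Proof of Lemma 4.7

Write $y=z-a_j$, and for $\theta\in H$ put $s=\sigma^2\|\theta\|^2/2$. By (2), $\int e^{\theta\cdot y}dR\le e^s$ for every $\theta$. Let $\alpha\le1$ be the mass of $R$, and let $\bar y=\int y\,dR$.

Apply $t\le e^{t-1}$ to $t=\theta\cdot y$, with $\theta$ of norm $1/\sigma$ in the direction of $\bar y$. This gives $\|\bar y\|\le\sigma e^{-1/2}$. Hence $y_0=-\bar y/(6-\alpha)$ satisfies

$$\|y_0\|\le\sigma e^{-1/2}/5\le\sigma/8,$$

and $a_j+y_0\in B$. Since $H$ is a proper subspace, some unit vector $x_0$ has $z(x_0)=a_j+y_0$. Define

$$Q=R/6+(1-\alpha/6)\,\delta_{x_0}.$$

This is a probability measure, $Q\ge R/6$, and $\mathbb E_Q\,y=0$. The inequality $e^t-1-t\le2(\cosh t-1)$ gives

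$$\mathbb E_Q\,e^{\theta\cdot y}-1\le\frac13\int\big(\cosh(\theta\cdot y)-1\big)\,dR+2\big(\cosh(\theta\cdot y_0)-1\big). \tag{5}$$

We claim that the integral is at most $e(e^s-1)$. For $s\ge1$ it is at most $e^s\le e(e^s-1)$. For $0<s<1$, the power series of $\cosh$ gives

$$\cosh(\theta\cdot y)-1\le s\big(\cosh(\theta\cdot y/\sqrt s)-1\big).$$

Since $\sigma^2\|\theta/\sqrt s\|^2/2=1$, the integral is then at most $se\le e(e^s-1)$.

Also $\cosh(\theta\cdot y_0)-1\le e^{s/64}-1\le(e^s-1)/64$. So the right side of (5) is at most $(e/3+1/32)(e^s-1)\le e^s-1$. Hence $Q\in\mathcal Q_j$. ∎

### A.3 Proof of Theorem 4.8

Every $h_{\mathbf m,\beta}$ is feasible, because $h_{\mathbf m,\beta}\le\beta_je_j(m_j,\cdot)$ for each $j$. For the converse, let $\chi$ be feasible and assume $\mu\ne0$.

**Step 1: smoothing.** Fix $p\ge1$. Set $t_0=1$ and $t_j=\beta_je_j(m_j,z)$ for $1\le j\le N$. Define

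$$F=\Big(\sum_{j=0}^Nt_j^{-p}\Big)^{-1/p},\qquad q_j=(F/t_j)^p.$$

Then $0<F\le h_{\mathbf m,\beta}$, $\ \sum_{j=0}^Nq_j=1$, and $\partial F/\partial\log t_j=Fq_j$.

The function $I(\mathbf m)=\int F\,d\mu$ is smooth on $H^N$, since $z$ is bounded. Projecting $m_j$ onto $B$ does not increase $\|z-m_j\|$ for any $z\in B$, so it does not decrease $I$. A maximizer of $I$ on $B^N$ is therefore a maximizer on all of $H^N$. Fix one. The gradient vanishes there, so

$$\int Fq_j\,(z-m_j)\,d\mu=0,\qquad1\le j\le N. \tag{6}$$

**Step 2: least favorable measures.** For $j\ge1$, let $Z_j=\int Fq_j\,d\mu>0$ and define the probability measure $d\nu_j=Fq_j\,d\mu/Z_j$.

Each $\log t_i$ is affine in $z$. Since log-sum-exp is convex, $\log F$ is concave in $z$. Thus $Fq_j=F^{1+p}t_j^{-p}$ is log-concave, and $\nu_j$ is strongly log-concave. By (6), its mean is $m_j$. Applying (F1) with $\theta=(m-m_j)/\sigma^2$ gives, for every $m\in H$,

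$$\int\frac{e_j(m,z)}{e_j(m_j,z)}\,d\nu_j=\int\exp\Big(\frac{\|z-m_j\|^2-\|z-m\|^2}{2\sigma^2}\Big)d\nu_j\le1.$$

Therefore the measure $dR_j=d\nu_j/e_j(m_j,z)$ belongs to $\mathcal R_j$.

**Step 3: comparison.** Feasibility gives $\int\chi\,dR_j\le\beta_j$, that is, $\int\chi\,(Fq_j/t_j)\,d\mu\le Z_j$. Since $F/t_j=q_j^{1/p}$, this reads

$$\int\chi\,q_j^{1+1/p}\,d\mu\le\int Fq_j\,d\mu. \tag{7}$$

Inequality (7) also holds for $j=0$, because $q_0^{1/p}=F$ and $\chi\le1$. By convexity, $\sum_{j=0}^Nq_j^{1+1/p}\ge(N+1)^{-1/p}$. Summing (7) over $j=0,\dots,N$ yields

$$(N+1)^{-1/p}\int\chi\,d\mu\le\int F\,d\mu\le\max_{\mathbf m\in B^N}\int h_{\mathbf m,\beta}\,d\mu.$$

The last expression does not depend on $p$. Letting $p\to\infty$ proves the equality.

**Step 4: log-concavity.** The product $h_{\mathbf m,\beta}(z)\,e^{-\|z\|^2/2\sigma^2}$ is the minimum of $e^{-\|z\|^2/2\sigma^2}$ and the functions

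$$\beta_j\exp\Big(\frac{\|a_j\|^2-2a_j\cdot z-\|z-m_j\|^2}{2\sigma^2}\Big),\qquad 1\le j\le N.$$

Each is jointly log-concave in $(z,\mathbf m)$, and so is their minimum. Multiply by the log-concave factor $g(z)$ in the density of $\mu$, integrate over $z$, and apply (F2). ∎

### A.4 Proof of Theorem 4.6

**(a)** This follows from $\Phi\le D_\lambda$. Conversely, taking $Q$ to be a point mass shows that any detector $\chi$ satisfying (a) has $\chi\le D_\lambda$.

**(b)** We have $\Phi\le\sum_{k\le K}\beta_je_j(m_j^k,z)$. By (2), each term has expectation at most $\beta_j$ under any $Q\in\mathcal Q_j$.

For the remaining parts, let $\mathcal K_c$ index the pieces of class $c$. These pieces sum to the measure $D_\lambda\,dP_c$. Hence, for any $\mathbf m\in B^N$,

$$\mathrm{TPR}_c(\Phi)\ge\sum_{k\in\mathcal K_c}J_k(\mathbf m^k,\beta)\ge\int D_\lambda\,h_{\mathbf m,\beta}\,dP_c. \tag{8}$$

**(c)** Fix $c$. Put $\ell=\sqrt{2\log(N/\varepsilon)}$ and $r_j=(\Delta_j-\sigma\ell)_+$, so that (3) reads $\beta_j\ge e^{-r_j^2/2\sigma^2}$.

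If $r_j=0$, take $m_j=a_j$. Then $\beta_je_j(m_j,z)=\beta_j\ge1$ for all $z$.

Otherwise let $n_j=(b_c-a_j)/\|b_c-a_j\|$ and take $m_j=a_j+r_jn_j$. This point lies between $a_j$ and $b_c$, hence in $B$. By the Chernoff bound, $n_j\cdot(z-b_c)\ge-\sigma\ell$ outside an event of $P_c$-probability at most $\varepsilon/N$. When this holds, $n_j\cdot(z-a_j)\ge r_j$, and so

$$\log e_j(m_j,z)=\frac{r_j\,n_j\cdot(z-a_j)-r_j^2/2}{\sigma^2}\ge\frac{r_j^2}{2\sigma^2}\ge-\log\beta_j.$$

A union bound gives $P_c(h_{\mathbf m,\beta}=1)\ge1-\varepsilon$. Now apply (8).

**(d)** By Lemma 4.7, $\int\chi\,dR\le6\,\overline{\mathrm{FPR}}_j(\chi)\le\beta_j$ for all $R\in\mathcal R_j$. Each piece is the restriction of a strongly log-concave law to a convex cell, so it is strongly log-concave. Using $\chi\le D_\lambda$, Theorem 4.8 and (8), we obtain

$$\mathrm{TPR}_c(\chi)=\sum_{k\in\mathcal K_c}\int\chi\,d\mu_k\le\sum_{k\in\mathcal K_c}J_k(\mathbf m^k,\beta)\le\mathrm{TPR}_c(\Phi). \tag{9}$$

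**(e)** Take $m_j=b_c$ for all $j$. Since $P_c$ is sub-Gaussian about $b_c$, the calculation in Step 2 of A.3 shows that $dR_j=dP_c/e_j(b_c,z)$ belongs to $\mathcal R_j$. Lemma 4.7 then gives

$$\int\chi\,\mathbf 1\{\beta_je_j(b_c,z)<1\}\,dP_c\le\frac1{\beta_j}\int\chi\,dR_j\le\frac\eta N.$$

Outside the union of these $N$ events, $h_{\mathbf m,\beta}=1$ and so $\chi\le D_\lambda h_{\mathbf m,\beta}$. Sum over $j$ and apply (8). ∎

### A.5 Proof of Corollary 4.9

The FPR bound follows from $\Phi'\le e^2\Phi$. By the first inequality in (9), it remains to show that $\mathrm{TPR}_c(\Phi')\ge J$, where $J=J_c(\mathbf m^c,\beta)$.

The function $\psi(z)=\min_j\log(\beta_je_j(m_j^c,z))$ is concave. So $V(s)=P_c(\psi\ge-s)$ is non-decreasing, and it is log-concave by (F2). Moreover,

$$J=\mathbb E_{P_c}\min(1,e^\psi)=\int_0^\infty V(s)e^{-s}\,ds,\qquad\mathrm{TPR}_c(\Phi')\ge V(2).$$

For $s\ge0$ we have $J\le V(s)+e^{-s}$. Since $J\ge1/2$, this gives $V(1)>0$ and $v:=V(2)\ge0.364$. Thus $\log V$ has a finite supergradient $\omega\ge0$ at $2$, and

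$$V(s)\le\min\{1,ve^{\omega(s-2)}\}.$$

We compare $V(s)$ with $v$ on three ranges.

- For $s>2$, we have $V(s)-v\le\min\{1,\omega(s-2)\}$, because $t\mapsto\min(1,ve^t)$ is $1$-Lipschitz.
- For $1<s\le2$, we have $V(s)\le v$.
- For $0\le s\le1$, we have $v-V(s)\ge v(1-e^{-\omega})\ge v(1-e^{-1})\min(1,\omega)$.

Integrating against $e^{-s}$ gives

$$J-v\le\min(1,\omega)\big[e^{-2}-v(1-e^{-1})^2\big]\le0,$$

since $e^{-2}<0.136$ and $v(1-e^{-1})^2>0.145$. ∎

### A.6 Proof of Theorem 4.10

**Calibration.** Condition on the history before round $r$, and let $W=\mathbf 1_G(z)\min_j\beta_je_j(m_j^{(r)},z)$. For every $s>0$,

$$\mathbf 1_G\,h_{\mathbf m^{(r)},s\beta}=\min(1,sW)=\int_0^1\mathbf 1\{W>t/s\}\,dt.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $W$ is uniformly within $\eta$ of the true one, except with probability $2e^{-2n\eta^2}\le\delta/(2L)$. Let $E$ be the event that this holds in all rounds, so $\Pr(E)\ge1-\delta/2$. On $E$, every finite $s_r$ satisfies

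$$J^{(r)}:=J_k(\mathbf m^{(r)},s_r\beta)\in[T-3\eta,\ T-\eta]. \tag{10}$$

This proves claim 1.

For claim 2, fix $\mathbf m^*\in B^N$ with $J_k(\mathbf m^*,s^*\beta)\ge T$. Then $P_c(W>0)=P_c(z\in G)\ge T$. On $E$ the empirical mass of $G$ is therefore at least $T-\eta$, so every $s_r$ is finite.

**Drift.** Put $X_r=\mathbf g_r\cdot(\mathbf m^*-\mathbf m^{(r)})$, and let $\mathcal F_r$ be the history up to the choice of $s_r$. Suppose that (10) holds and $s_r>s^*$. Define

$$f(t)=J_k\big(\mathbf m^{(r)}+t(\mathbf m^*-\mathbf m^{(r)}),\,s_r\beta\big).$$

This function is log-concave by Theorem 4.8, and $f(1)\ge T$. Using (10) and $T\ge6\eta$,

$$f'(0+)\ge J^{(r)}\log\frac T{J^{(r)}}\ge\frac{J^{(r)}(T-J^{(r)})}T\ge\frac\eta2.$$

The directional derivative of a minimum is at most that of any active term, and $\mathbf g_r$ is the gradient of an active term of $\mathbf 1_Gh$. The integrand is $(2/\sigma^2)$-Lipschitz in $\mathbf m$ on $B^N$. Dominated convergence therefore gives

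$$\mathbb E[X_r\mid\mathcal F_r]\ge f'(0+)\ge\eta/2.$$

**Regret.** We use the projected-gradient argument of Zinkevich (2003). Let $\gamma=\sigma^2\sqrt{N/L}$ and $M=4\sqrt N/\sigma^2$. We have $\|\mathbf g_r\|\le2/\sigma^2$, and $B^N$ has diameter $2\sqrt N$, so $|X_r|\le M$. Projection is non-expansive, so

$$\|\mathbf m^{(r+1)}-\mathbf m^*\|^2\le\|\mathbf m^{(r)}-\mathbf m^*\|^2-2\gamma X_r+4\gamma^2/\sigma^4.$$

Summing gives $\sum_rX_r\le2N/\gamma+2\gamma L/\sigma^4=M\sqrt L$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\sum_{r=1}^L\mathbb E[X_r\mid\mathcal F_r]\le M\sqrt L\,\big(1+\sqrt{2\log(2/\delta)}\big).$$

Suppose this bound and $E$ both hold, and $s_r>s^*$ in every round. Then the left side is at least $L\eta/2$, which forces

$$L\le\frac{64N\big(1+\sqrt{2\log(2/\delta)}\big)^2}{\sigma^4\eta^2}\le\frac{448N\log(2/\delta)}{\sigma^4\eta^2}.$$

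This contradicts the choice of $L$. Hence $\hat s\le s^*$. ∎

### A.7 Proof of Proposition 4.11

Here $N=C$ and $\Delta_j^2=2\kappa^2(1-\rho)$. Both upper bounds on $\mathrm{FPR}(\Phi)$ follow from Theorem 4.6(b) and (3).

Removing the conditioning on $\xi$ changes each law in total variation by at most $\zeta=\exp(-(1/4+o(1))/(2\sigma^2))$. Without it, the projections of $P_c$ and $Q_c$ on the span of the current prototypes are $\mathcal N(\kappa u_c,\sigma^2I)$ and $\mathcal N(\kappa\rho u_c,\sigma^2I)$. We extend isolated detectors by zero outside the unit ball.

**Part 1.** Some class $c$ has $\mathrm{TPR}_c(\chi)\ge T$. The Neyman–Pearson lemma for the two Gaussians gives

$$\mathrm{FPR}(\chi)\ge\frac1C\Big[\Psi\Big(\Psi^{-1}(T-\zeta)-\frac{\kappa(1-\rho)}\sigma\Big)-\zeta\Big].$$

Since $\kappa^2(1-\rho)^2<1/4$, the term $\zeta$ is negligible. The Gaussian tail asymptotic gives the claim.

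**Part 2.** The two Gaussians are within $\kappa(1-\rho)/\sigma=\kappa\sqrt\sigma$ in total variation. This proves the claim for isolated detectors.

For $S_A$, note that $\|v_i-u_i\|\to0$ and $1-\rho=o(\sigma)$. Under both $P_c$ and $Q_c$, each of the cosines $u_i\cdot z$ and $v_i\cdot z$ therefore equals

$$\kappa\mathbf 1\{i=c\}+\sigma\,u_i\cdot\xi+o_P(\sigma).$$

The maximum in $S_A$ is attained at $i=c$ with probability tending to one. Let $p_0=e^{\kappa/\tau}/(e^{\kappa/\tau}+C-1)$. By the delta method,

$$\frac1\sigma\Big(\frac{S_A}{1+A}-p_0\Big)$$

has the same Gaussian limit under every $P_c$ and $Q_c$. The limit is nondegenerate because $C\ge2$. Distribution functions converge uniformly to a continuous limit, so $\mathrm{TPR}-\mathrm{FPR}\to0$ uniformly over thresholds. ∎

### A.8 Proof of Proposition 4.12

Let $w_0,\dots,w_N$ be an orthonormal basis of $H$. Let $Y$ be the maximum of $N$ independent standard normal variables, and put $s=\mathbb EY>0$. Recall that $s^2/2=(1-o(1))\log N$.

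Fix $N$ and let $r\to\infty$, with $\sigma=1/(8r)$. The current class has $z=\sigma\xi$, with $\xi$ as in Section 4.4, so $b=0$. Past class $j$ has

$$z=a_j+\sigma\xi,\qquad a_j=\sigma(rw_0+sw_j).$$

Both assumptions hold for large $r$.

**The anchored detector.** Take $\beta_j=e^{-r^2/2}$ and $m_j=\sigma sw_j$. By (2), $\beta_je_j(m_j,z)=e^{-r\,w_0\cdot\xi}$ on the current class. This is at least one with probability $1/2$. By (8) and Theorem 4.6(b), $\Phi$ has TPR at least $1/2$ and worst-case FPR at most $e^{-r^2/2}$.

**The pairwise rule.** All $a_j$ have the same norm. So a threshold on (4) accepts exactly when $\max_ja_j\cdot z\le\sigma^2t$, for some $t$. Its TPR is $\mathbb E\,\Psi((t-sY)/r)+o(1/r)$, where the error comes from the conditioning on $\xi$. For fixed $t<s^2$, dominated convergence gives

$$r\Big(\mathbb E\,\Psi\Big(\frac{t-sY}r\Big)-\frac12\Big)\to\frac{t-s^2}{\sqrt{2\pi}}<0.$$

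The TPR is monotone in $t$. A TPR of at least $1/2$ thus forces $t_0:=\min(t,s^2)=s^2-o(1)$.

The point $z^*=t_0a_j/(r^2+s^2)$ is then accepted, since $a_i\cdot z^*\le\sigma^2t_0$ for all $i$. It satisfies

$$\frac{\|z^*-a_j\|^2}{\sigma^2}=r^2+s^2-2t_0+\frac{t_0^2}{r^2+s^2}=r^2-s^2+o(1).$$

Choose a unit vector $x^*$ with $z(x^*)=z^*$. The measure $e^{-\|z^*-a_j\|^2/2\sigma^2}\delta_{x^*}$ belongs to $\mathcal R_j$. By Lemma 4.7, the worst-case FPR of the pairwise rule on class $j$ is at least

$$\tfrac16\exp\big(-r^2/2+s^2/2-o(1)\big).$$

For large $r$, this is at least $e^{s^2/2}/7=N^{1-o(1)}$ times the worst-case FPR of $\Phi$. ∎
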